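\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{crllr}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}

\title{Optimal classical shadows for locally real observables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local real classical shadows measure each qubit in a random $X$ or $Z$ basis, and give unbiased estimates of the observables whose Pauli expansions contain no $Y$. We ask whether this is the best way to measure those observables. For norm-one observables of this kind supported on any $k$ of $n$ qubits, we determine the optimal worst-case variance over all single-copy measurements, up to an absolute constant, for every $n$ and $k$. It is $2^k$ for $k\le n/2$ and $(3/2)^n$ for $k\ge 2n/3$, and it follows an entropy curve in between. In the first regime local real shadows are optimal: we improve their variance bound from $3^k$ to $2^k$, and show that $2^k$ is the exact optimum when $n\ge 38k$. Past $k=n/2$ they are beaten exponentially by a logarithmic-depth real Clifford protocol that measures a random subset of the qubits in a GHZ basis. For $k=n$ its variance $2(3/2)^n$ is asymptotically optimal, including the factor of two. Finally, we show that $k=n/2$ is also the point up to which random Pauli measurements are optimal, within a constant, for general Pauli strings of weight $k$.
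\end{abstract}

\section{Introduction}

A classical shadow is a measurement record from which expectation values can be estimated after the state has been discarded~\cite{hkp}. One fixes a randomized measurement, applies it to independent copies of an $n$-qubit state $\rho$, and only then chooses observables $A_1,\dots,A_M$. Given unbiased single-shot estimators $\hat a_i$, the median of means recovers every $\Tr[\rho A_i]$ to within $\varepsilon$, with probability $1-\delta$, from
\begin{equation}\label{eq:mom}
S=O\Big(\frac{\log(M/\delta)}{\varepsilon^2}\max_i\Var[\hat a_i]\Big)
\end{equation}
copies. The design problem is therefore to find a measurement with small variance on the observables of interest.

West, Mele, Larocca and Cerezo~\cite{real} showed that random single-qubit orthogonal gates suit the \emph{locally real} observables, those in the span of $\{I,X,Z\}^{\otimes n}$. (See Ref.~\cite{liang} for independent work and Ref.~\cite{noise} for the effect of noise.) They bounded the variance by $2^k$ for a Pauli string of weight $k$, and by $3^k\|A\|_\infty^2$ for a general locally real $A$ supported on $k$ qubits. The corresponding bounds for local unitary shadows are $3^k$ and $4^k\|A\|_\infty^2$~\cite{hkp}. They also observed that the tree argument of Ref.~\cite{king} makes $2^k$ necessary when $k$ is logarithmic in $n$. This leaves an exponential gap for general observables. It also leaves open whether, for larger $k$, some other measurement sees the locally real observables better than the protocol whose visible space they form.

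In this work we settle both points. Let $V(n,k)$ be the smallest worst-case variance that any single-copy measurement achieves on the locally real observables of norm one and support $k$. We prove that $V(n,k)=\Theta(\Gamma(n,k))$, uniformly in $1\le k\le n$, where
\begin{equation}\label{eq:Gamma}
\Gamma(n,k)=
\begin{cases}
2^k, & k\le n/2,\\
2^{\,k-n+n\,h(k/n)}, & n/2\le k\le 2n/3,\\
(3/2)^n, & k\ge 2n/3,
\end{cases}
\end{equation}
and $h$ is the binary entropy in bits. At both ends we obtain the constant as well: $V(n,k)=2^k$ for $n\ge38k$, and $V(n,n)=(2-o(1))(3/2)^n$. Local real shadows, with their usual estimator, are thus optimal until the observables cover half of the system. After that, entangled measurements are exponentially better. The gain carries over to large systems when the observables are geometrically local: on boxes of $k$ lattice sites the optimal cost is $(3/2)^{k+o(k)}$, whatever the value of $n$.

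Our protocol builds on two earlier uses of GHZ measurements. Ippoliti~\cite{ippoliti} obtained the rate $3/2$ for Pauli strings that act nontrivially on every qubit of a block, an advantage that disappears when one factor is the identity~\cite{nie}. Faro\ss{} \emph{et al.}~\cite{sgm} measure a random subset of the qubits in a GHZ basis and the rest \emph{along} the GHZ axis. Their variance bound is of order $2^n$ on the full locally real space. We measure the remaining qubits \emph{perpendicular} to the GHZ axis, which gives the rate $3/2$ for every pattern of identities. Variance bounds that cost no more for a general observable than for a single string were recently sought for matchgate shadows as well, also by a comparison with the square of the observable~\cite{fermi}.

For the lower bounds we use the standard reduction to sums of squared Pauli expectation values~\cite{cchl,king}. General variational characterizations of this kind are known~\cite{cgy,xu}, and at low weight there are extensions to learners with quantum memory~\cite{memory}. Our contribution on this side is to evaluate the relevant sums at weights linear in $n$.

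\section{Background}

Write $d=2^n$. A Pauli string is an element $P=P_1\otimes\dots\otimes P_n$ of $\{I,X,Y,Z\}^{\otimes n}$. We call the $P_j$ its \emph{letters}, and its \emph{weight} $|P|$ is the number of letters other than $I$. An observable $A=\sum_Pa_PP$, with $a_P$ real, is locally real if no string in the sum has a letter $Y$. Let $\A_{n,k}$ be the set of locally real observables with $\|A\|_\infty\le1$ that act as the identity outside some set of $k$ qubits. That set is not known when the measurement is chosen.

In local real shadows~\cite{real}, each qubit is measured in the $X$ or the $Z$ basis, independently and with equal probability. If $\Pi_j$ projects onto the outcome on qubit $j$, the snapshot and the estimator are
\begin{equation}\label{eq:snapshot}
\hat\rho=\bigotimes_{j=1}^n\Big(2\Pi_j-\frac I2\Big),\qquad \hat a=\Tr[A\hat\rho].
\end{equation}
Haar-random gates from ${\rm O}(2)$ give the same first and second moments. The measurement channel $\M$ acts on each qubit as $B\mapsto \frac12B+\frac14XBX+\frac14ZBZ$.

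We compare this scheme with all others. A \emph{protocol} for $\A_{n,k}$ consists of a POVM $\{E_y\}$ on one copy of the state and, for each $A\in\A_{n,k}$, a real function $\hat a(y)$ with $\sum_y\hat a(y)E_y=A$. This allows ancillas, classical randomness, non-Clifford gates, and estimators that depend nonlinearly on $A$. We write sums over outcomes throughout; continuous POVMs are treated identically. The quantity of interest is
\begin{equation}\label{eq:V}
V(n,k)=\inf_{\text{protocols}}\ \sup_{A\in\A_{n,k}}\ \sup_\rho\ \Var_\rho[\hat a].
\end{equation}

\section{Results}

We first show that, for local real shadows, no observable has a larger worst-case variance than a Pauli string with the same support and norm. All proofs are in the appendices.

\begin{prop}\label{prop:local}
Let $A$ be locally real and supported on $k$ qubits. For every state $\rho$, the estimator of Eq.~\eqref{eq:snapshot} satisfies
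\begin{equation}\label{eq:local}
\E[\hat a^2]\le 2^k\Tr\big[\M(\rho)A^2\big]\le 2^k\|A\|_\infty^2 .
\end{equation}
\end{prop}

This replaces the factor $3^k$ of Ref.~\cite{real} by $2^k$, which a weight-$k$ string attains. The proof uses the fact that, up to an overall sign, every pattern of signs on $I,X,Z$ is produced by conjugating with a Pauli matrix. The same is not true of $I,X,Y,Z$, and we will see below that the unitary analogue of Proposition~\ref{prop:local} is false.

To go below $2^k$, note that an $X$ measurement reads the letters $\{I,X\}$ and a $Z$ measurement reads $\{I,Z\}$. The third pair, $\{X,Z\}$, cannot be read on a single qubit. It can, however, be read on any number of qubits at once for a total price of a factor of two, because the strings in $\{X,Z\}^{\otimes t}$ fall into two commuting classes. This suggests the following scheme, with a parameter $0\le\gamma\le1/3$, which we call \emph{GHZ-assisted real shadows}.

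\begin{enumerate}
\item Give each qubit an independent label $\ell_j\in\{\mathsf X,\mathsf Z,\mathsf G\}$, with probabilities $\frac{1-\gamma}2,\frac{1-\gamma}2,\gamma$. The three labels \emph{accept} the letters $\{I,X\}$, $\{I,Z\}$ and $\{X,Z\}$, respectively. A string is accepted if all its letters are. Let $T$ be the set of qubits labelled $\mathsf G$.
\item Draw a uniform bit $b$. Jointly measure all accepted strings whose number of letters $X$ inside $T$ has parity $b$. These strings commute.
\item Put $q_I=1-\gamma$, $q_X=q_Z=(1+\gamma)/2$ and $q_P=\prod_jq_{P_j}$. For $A=\sum_Pa_PP$, return
\begin{equation}\label{eq:est}
\hat a=2\sum_{P\ \text{measured}}\frac{a_P\,m_P}{q_P},
\end{equation}
where $m_P=\pm1$ is the outcome for $P$.
\end{enumerate}

The measurement in the second step consists of single-qubit $X$ and $Z$ measurements outside $T$, and a GHZ measurement with axis $Y$ on $T$. Multiplication by $Y$ sends the letters $I,X,Z$ to $Y,Z,X$ up to phases. At $\gamma=1/3$ this relabelling turns our acceptance rule into that of the locally scrambled GHZ measurements of Ref.~\cite{ippoliti}, which explains why the same rate $3/2$ appears.

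\begin{prop}\label{prop:ghz}
Let $0\le\gamma\le1/3$, and let $A$ be locally real and supported on $k$ qubits. For every state, the estimator of Eq.~\eqref{eq:est} is unbiased and satisfies
\begin{equation}\label{eq:ghz}
\E[\hat a^2]\le\frac{2\cdot2^k}{(1+\gamma)^k(1-\gamma)^{n-k}}\,\|A\|_\infty^2 .
\end{equation}
In particular, $V(n,k)\le2\,\Gamma(n,k)$. The measurement needs no ancillas. It uses at most $n-1$ two-qubit real Clifford gates, in at most $\lceil\log_2n\rceil$ layers, followed by single-qubit $X$ and $Z$ measurements.
\end{prop}

Both thresholds in Eq.~\eqref{eq:Gamma} can be read off from Eq.~\eqref{eq:ghz}. Raising $\gamma$ helps on the $k$ qubits of the support and hurts on the other $n-k$, so it starts to pay at $k=n/2$. The best value is then $\gamma=2k/n-1$. At $k=2n/3$ this reaches $1/3$, where all three letters are accepted equally often and the cost stops depending on the support. Our main result is that no measurement does substantially better.

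\begin{prop}\label{prop:lower}
Let $1\le k\le n$.
\begin{enumerate}
\item[(i)] $V(n,k)\ge\max\{10^{-4},\,1/(6\sqrt k)\}\;\Gamma(n,k)$.
\item[(ii)] If $n\ge38k$, then $V(n,k)=2^k$.
\item[(iii)] If $(k-2n/3)/\sqrt n\to\infty$, then $V(n,k)=(2-o(1))(3/2)^n$.
\item[(iv)] If the POVM elements are required to be fully separable, the infimum in Eq.~\eqref{eq:V} equals $2^k$ for all $n$ and $k$.
\end{enumerate}
\end{prop}

For comparison, the tree argument proves the lower bound in (ii) only for $n\ge2^k-1$. Together with Proposition~\ref{prop:ghz}, parts (i) and (iv) show that entangled measurements give an advantage tending to infinity exactly when $(2k-n)/\sqrt n\to\infty$.

Parts (i) and (ii) rest on bounds for the \emph{sector lengths}
\begin{equation}
L_k(\rho)=\sum_{|P|=k}\Tr[\rho P]^2 ,
\end{equation}
where the sum includes strings containing $Y$. The purity bound $L_k\le2^n$ already gives (i) up to a factor of order $\sqrt k$. We remove that factor by showing that $L_k=O(2^n/\sqrt n)$ for every state and every $k\le2n/3$. For (ii) we show that $L_k\le\binom nk$ when $k$ is odd and $n\ge19k$, an inequality studied for small $k$ by Wyderka and G\"uhne~\cite{sector}. Part (iii) uses local reality directly: a combination of long strings without $Y$ has an almost vanishing third moment, so a single eigenvalue can carry little more than half of its squared $2$-norm.

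The lower bounds also hold, up to constants, for adaptive measurements and biased estimators.

\begin{crllr}\label{cor:samples}
Let $0<\varepsilon\le1/6$ and $0<\delta\le1/3$. Suppose copies of $\rho$ are measured one at a time, possibly adaptively, and an observable $A\in\A_{n,k}$ is revealed afterwards. The number of copies needed to estimate $\Tr[\rho A]$ to within $\varepsilon$, with probability at least $1-\delta$, is
\[
\Theta\big(\Gamma(n,k)\,\varepsilon^{-2}\log(1/\delta)\big).
\]
For $M$ observables, $O(\Gamma(n,k)\,\varepsilon^{-2}\log(M/\delta))$ copies suffice.
\end{crllr}

The regime $k>n/2$ matters even in a large system, because geometric locality lets us apply the protocol to small blocks.

\begin{crllr}\label{cor:boxes}
Place the qubits on a cubic lattice of any dimension, and fix the shape of a box of $k$ sites. There is a real Clifford protocol with variance at most $2k(3/2)^k\|A\|_\infty^2$ for every locally real $A$ supported in any translate of the box. Every protocol for this class has worst-case variance at least $(2-o(1))(3/2)^k$ on observables of norm one, as $k\to\infty$.
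\end{crllr}

Finally, we turn to observables that contain $Y$. Our sector length bounds apply to them without change.

\begin{crllr}\label{cor:pauli}
Let $V_{\rm P}(n,k)$ be defined as in Eq.~\eqref{eq:V}, with $\A_{n,k}$ replaced by the set of all Pauli strings of weight at most $k$. Then $V_{\rm P}(n,k)\le2(3/2)^k\,\Gamma(n,k)$, and this is tight up to an absolute constant for $k\le2n/3$. If $n\ge57k$, then $V_{\rm P}(n,k)=3^k$.
\end{crllr}

The cost $3^k$ of random Pauli measurements is therefore optimal within a constant for all $k\le n/2$, and exponentially suboptimal when $k/n$ is a constant above $1/2$. Moreover, for $k\le 2n/3$, the saving of $(3/2)^k$ that Ref.~\cite{real} found by comparing two particular protocols remains when each side uses its optimal protocol. For general observables, the method behind Proposition~\ref{prop:local} improves the bound $4^k$ of Ref.~\cite{hkp}, but it cannot reach $3^k$.

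\begin{prop}\label{prop:unitary}
Consider local unitary shadows with their standard estimator, and observables $A$ supported on $k$ qubits with $\|A\|_\infty\le1$. The variance is at most $(13/4)^k$, and at most $3^k$ if $A$ is locally real. For every even $k$, there is a real symmetric $A$ whose variance in the state $|0\rangle^{\otimes k}$ is at least $\frac12(9.1)^{k/2}-1$.
\end{prop}

\section{Discussion}

We have determined the single-copy cost of estimating locally real observables at every locality. Reference~\cite{real} proposed that the cost of a shadow protocol is governed by the dimension of the space it must resolve. For the full locally real space this holds in a sharp form: the optimal variance is asymptotically twice the ratio of its dimension $3^n$ to the Hilbert space dimension $2^n$. For $k$ well below $n/2$ the dimension ratio $\binom nk2^k/2^n$ is far too small, and product measurements are the right choice.

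Some constants remain undetermined. We have not optimized the numbers $10^{-4}$ and $38$, and we do not know whether $V(n,k)$ equals $2^k$ exactly for all $k\le n/2$. The leading constant between the two thresholds is also open, and we have not shown that the factor $\log M$ in Corollary~\ref{cor:samples} is necessary. For the standard local unitary estimator, Proposition~\ref{prop:unitary} places the worst-case growth rate between $\sqrt{9.1}$ and $13/4$ without identifying it.

Our statements concern the worst case over states and observables, with noiseless gates. A particular Hamiltonian may be much cheaper to measure than the worst case. The GHZ-assisted protocol also uses about $\gamma n$ entangling gates per shot, so gate noise will change the best value of $\gamma$. Since $\gamma$ moves continuously from product to entangled measurements, this family is a natural setting in which to study that trade-off.

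\begin{thebibliography}{99}
\bibitem{hkp} H.-Y. Huang, R. Kueng and J. Preskill, Predicting many properties of a quantum system from very few measurements, Nat. Phys. \textbf{16}, 1050 (2020).
\bibitem{real} M. West, A. A. Mele, M. Larocca and M. Cerezo, Real classical shadows, J. Phys. A \textbf{58}, 245304 (2025), arXiv:2410.23481.
\bibitem{liang} J.-M. Liang, S. Imai, S. Liu, S.-M. Fei, O. G\"uhne and Q. He, Real randomized measurements for analyzing properties of quantum states, arXiv:2411.06013.
\bibitem{noise} A. Hingane and D. E. Koh, Real classical shadows with noise, arXiv:2608.18935.
\bibitem{king} R. King, D. Gosset, R. Kothari and R. Babbush, Triply efficient shadow tomography, arXiv:2404.19211.
\bibitem{ippoliti} M. Ippoliti, Classical shadows based on locally-entangled measurements, arXiv:2305.10723.
\bibitem{nie} X. Nie, T. Zhang, Y. Wu and L. Chen, Exact Clifford optimality for two-sided locally randomized classical shadows, arXiv:2610.04621.
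\bibitem{sgm} N. Faro\ss, M. Wanner, P. P. Nath, A. Gaikwad, A. F. Kockum and D. Dubhashi, Classical shadows with selective GHZ measurements, arXiv:2609.40095.
\bibitem{fermi} M. West, S. Y. Chang, L. Coffman, M. Larocca and M. Cerezo, Practical fermionic shadows enabled by improved sample-complexity bounds, arXiv:2609.40173.
\bibitem{cchl} S. Chen, J. Cotler, H.-Y. Huang and J. Li, Exponential separations between learning with and without quantum memory, arXiv:2111.05881.
\bibitem{cgy} S. Chen, W. Gong and Q. Ye, Optimal tradeoffs for estimating Pauli observables, arXiv:2404.19105.
\bibitem{xu} Z.-P. Xu, Q. Ye, J. Wang, G. Ko\ss mann, A. Winter and R. Schwonnek, Optimal strategies for shadow tomography with limited resources, arXiv:2608.08429.
\bibitem{memory} Y. Tao and H. Shen, Structural lower bounds for quantum property estimation with persistent memory, arXiv:2611.05792. See also arXiv:2612.21355 and arXiv:2612.50492.
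\bibitem{sector} N. Wyderka and O. G\"uhne, Characterizing quantum states via sector lengths, J. Phys. A \textbf{53}, 345302 (2020).
\bibitem{rains} E. M. Rains, Quantum shadow enumerators, IEEE Trans. Inf. Theory \textbf{45}, 2361 (1999).
\bibitem{miller} D. Miller \emph{et al.}, Experimental measurement and a physical interpretation of quantum shadow enumerators, arXiv:2408.16914.
\bibitem{ms} F. J. MacWilliams and N. J. A. Sloane, \emph{The Theory of Error-Correcting Codes} (North-Holland, 1977), Ch.~10, Lemma~7.
\bibitem{wu} Y. Wu \emph{et al.}, Contractive unitary and classical shadow tomography, arXiv:2412.01850.
\end{thebibliography}

\appendix
\section*{Appendices}

\section{Preliminaries}

Here we collect two known tools. For a nonempty set $\F$ of non-identity Pauli strings, define
\begin{equation}\label{eq:beta}
\beta(\F)=\max_\rho\sum_{P\in\F}\Tr[\rho P]^2=\max_{a\in\mathbb R^\F,\ \|a\|_2=1}\Big\|\sum_{P\in\F}a_PP\Big\|_\infty^2 .
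\end{equation}
The two expressions agree because both equal $\max_{\rho,a}(\sum_Pa_P\Tr[\rho P])^2$. The ratio $\beta(\F)/|\F|$ is the commutation index of Ref.~\cite{king}. The next lemma is a version of the argument of Refs.~\cite{cchl,king}, and we include its short proof.

\begin{lemma}\label{lem:reduction}
\begin{enumerate}
\item[(a)] Any protocol that is unbiased for all $P\in\F$ has variance at least $|\F|/\beta(\F)$ for some $P\in\F$ in the state $I/d$. If its POVM elements are fully separable, the maximum over $\rho$ in Eq.~\eqref{eq:beta} may be restricted to product states.
\item[(b)] Let $\varepsilon\le1/6$ and $\delta\le1/3$. Suppose an adaptive procedure measures $S$ copies one at a time, is then given $P\in\F$, and estimates $\Tr[\rho P]$ to within $\varepsilon$ with probability at least $1-\delta$. Then
\[
S\ge\frac{|\F|}{\beta(\F)}\cdot\frac{1-2\delta}{9\varepsilon^2}\ln\frac{1-\delta}{\delta}.
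\]
\end{enumerate}
\end{lemma}

\begin{proof}
For a POVM $\{E_y\}$, put $\nu_y=\Tr[E_y]/d$ and $t_y(P)=\Tr[E_yP]/\Tr[E_y]$. Then $\nu$ is the outcome distribution in the state $I/d$, and $\sum_y\nu_yt_y(P)=0$. Since $E_y/\Tr[E_y]$ is a state, $\sum_{P\in\F}t_y(P)^2\le\beta(\F)$.

(a) Let $\hat p$ be the estimator of $P$. It has mean zero in $I/d$, and unbiasedness gives $\sum_y\nu_y\hat p(y)t_y(P)=\Tr[P^2]/d=1$. By Cauchy--Schwarz, $1/\Var[\hat p]\le\sum_y\nu_yt_y(P)^2$. Summing over $P$ gives $\sum_P1/\Var[\hat p]\le\beta(\F)$, which proves the first claim. The second follows because $\sum_P\Tr[\rho P]^2$ is convex in $\rho$.

(b) Let $\mathbb P_0$ and $\mathbb P_P$ be the laws of the measurement record for the states $I/d$ and $(I+3\varepsilon P)/d$. In each round, the likelihood ratio of outcome $y$ is $1+3\varepsilon t_y(P)$. We use the chain rule for relative entropy and the inequality $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$ to get
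\[
D(\mathbb P_0\|\mathbb P_P)\le9\varepsilon^2\sum_{\text{rounds}}\E_0\big[t_y(P)^2\big].
\]
The average of the right-hand side over $P\in\F$ is at most $9\varepsilon^2S\beta(\F)/|\F|$. On the other hand, the estimate for $P$ exceeds $3\varepsilon/2$ with probability at most $\delta$ under $\mathbb P_0$, and at least $1-\delta$ under $\mathbb P_P$. Data processing then gives $D(\mathbb P_0\|\mathbb P_P)\ge(1-2\delta)\ln\frac{1-\delta}\delta$ for every $P$.
\end{proof}

The second tool relates sector lengths to swap tests~\cite{rains,miller}. On two qubits, $X\otimes X+Y\otimes Y+Z\otimes Z$ has eigenvalue $1$ on the triplet space and $-3$ on the singlet. Let $\pi_s$ be the probability of finding exactly $s$ singlets among the $n$ pairs of corresponding qubits of $\rho\otimes\rho$. Then
\begin{equation}\label{eq:gen}
\sum_{j=0}^nL_j(\rho)z^j=\Tr\Big[(\rho\otimes\rho)\big(I+z(X\otimes X+Y\otimes Y+Z\otimes Z)\big)^{\otimes n}\Big]=\sum_{s=0}^n\pi_s(1+z)^{n-s}(1-3z)^s .
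\end{equation}
We also use $\sum_jL_j(\rho)=2^n\Tr[\rho^2]\le2^n$, and the standard estimate~\cite{ms}
\begin{equation}\label{eq:binom}
\binom nj\ge\frac{2^{nh(j/n)}}{\sqrt{2n}} .
\end{equation}

\section{Proof of main results}

All our upper bounds follow from one comparison lemma. For Pauli matrices $r$ and $p$, define $\chi_r(p)=\pm1$ by $rpr=\chi_r(p)\,p$. We write $\preceq$ for the positive semidefinite order.

\begin{lemma}\label{lem:compare}
Let $\mathcal S\subseteq\{I,X,Y,Z\}$, and regard each $\chi_r$ as a vector indexed by $\mathcal S$. Let $w$ be a real symmetric matrix indexed by $\mathcal S$, and let $\mu_I,\mu_X,\mu_Y,\mu_Z\ge0$ satisfy
\[
0\preceq w\preceq w':=\sum_r\mu_r\,\chi_r\chi_r^{\mathsf T}.
\]
Then for every $A=\sum_{P\in\mathcal S^{\otimes k}}a_PP$ with real coefficients,
\begin{equation}\label{eq:compare}
\sum_{P,Q}a_Pa_Q\Big(\prod_{j=1}^kw(P_j,Q_j)\Big)PQ\ \preceq\ \sum_R\mu_R\,RA^2R\ \preceq\ \Big(\sum_r\mu_r\Big)^k\|A\|_\infty^2\,I .
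\end{equation}
Here $R$ runs over all $k$-qubit Pauli strings and $\mu_R=\prod_j\mu_{R_j}$.
\end{lemma}

\begin{proof}
For a real symmetric matrix $K$ indexed by strings, let $\Psi(K)=\sum_{P,Q}K(P,Q)\,a_Pa_QPQ$. For a real vector $v$ we have $\Psi(vv^{\mathsf T})=(\sum_Pv_Pa_PP)^2\succeq0$. Hence the linear map $\Psi$ preserves the order $\preceq$. Replacing one tensor factor at a time shows that $0\preceq w\preceq w'$ implies $w^{\otimes k}\preceq w'^{\otimes k}$. With $\chi_R=\bigotimes_j\chi_{R_j}$ we obtain
\[
\Psi(w^{\otimes k})\preceq\sum_R\mu_R\Psi(\chi_R\chi_R^{\mathsf T})=\sum_R\mu_R(RAR)^2 .
\]
This is the first inequality. The second follows from $RA^2R\preceq\|A\|_\infty^2I$.
\end{proof}

\begin{proof}[Proof of Propositions~\ref{prop:local} and~\ref{prop:ghz}]
For a choice of labels $\ell$, put $A_\ell=\sum_{P\text{ accepted}}a_PP/q_P$. The string $P$ is accepted with probability $q_P$, so $\E_\ell A_\ell=A$. Since the labels are independent,
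\begin{equation}\label{eq:second}
\E_\ell A_\ell^2=\sum_{P,Q}a_Pa_Q\Big(\prod_{j=1}^nw(P_j,Q_j)\Big)PQ,\qquad w(p,p')=\frac{\Pr[p\text{ and }p'\text{ are accepted}]}{q_p\,q_{p'}} .
\end{equation}
The matrix $w$ is a matrix of second moments, so it is positive semidefinite. In the order $I,X,Z$ it equals
\[
w=\frac2{1+\gamma}\begin{pmatrix}u&1/2&1/2\\1/2&1&c\\1/2&c&1\end{pmatrix},\qquad u=\frac{1+\gamma}{2(1-\gamma)},\quad c=\frac{2\gamma}{1+\gamma}.
\]
For $0\le\gamma\le1/3$ we have $u\le1$ and $0\le c\le1/2$. The sign vectors are $\chi_I=(1,1,1)$, $\chi_X=(1,1,-1)$, $\chi_Y=(1,-1,-1)$ and $\chi_Z=(1,-1,1)$. Take
\begin{equation}\label{eq:mu}
(\mu_I,\mu_X,\mu_Y,\mu_Z)=\frac2{1+\gamma}\cdot\frac14\,(2+c,\ 1-c,\ c,\ 1-c).
\end{equation}
Then $w'$ is the matrix $w$ with $u$ replaced by $1$, so $w\preceq w'$. Also $\sum_r\mu_r=2/(1+\gamma)$. Each qubit outside the support of $A$ contributes the scalar $w(I,I)=1/(1-\gamma)$ to Eq.~\eqref{eq:second}. Lemma~\ref{lem:compare}, applied on the support, therefore gives
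\begin{equation}\label{eq:key}
\E_\ell A_\ell^2\preceq\frac1{(1-\gamma)^{n-k}}\sum_R\mu_R\,RA^2R\preceq\frac{2^k\,\|A\|_\infty^2}{(1+\gamma)^k(1-\gamma)^{n-k}}\,I .
\end{equation}

At $\gamma=0$, the estimator of Eq.~\eqref{eq:snapshot} is the outcome of measuring $A_\ell$. Its second moment is thus $\Tr[\rho\,\E_\ell A_\ell^2]$. Equation~\eqref{eq:mu} becomes $\mu=2(\frac12,\frac14,0,\frac14)$, so the middle term of Eq.~\eqref{eq:key} is $2^k\M(A^2)$. As $\M$ is a self-adjoint channel, this proves Proposition~\ref{prop:local}.

For general $\gamma$, split $A_\ell=A_{\ell,0}+A_{\ell,1}$ according to the parity of the number of letters $X$ inside $T$. Two accepted strings commute on every qubit outside $T$. Inside $T$ their letters anticommute exactly where they differ. Hence the strings commute if their parities agree and anticommute otherwise. In particular $A_\ell^2=A_{\ell,0}^2+A_{\ell,1}^2$. This remains true when $T$ is empty, with $A_{\ell,1}=0$. The estimator of Eq.~\eqref{eq:est} is the outcome of measuring $2A_{\ell,b}$, so
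\[
\E[\hat a]=\Tr[\rho\,\E_\ell A_\ell]=\Tr[\rho A],\qquad \E[\hat a^2]=2\Tr[\rho\,\E_\ell A_\ell^2].
\]
Equation~\eqref{eq:ghz} now follows from Eq.~\eqref{eq:key}. Choosing $\gamma=0$, $\gamma=2k/n-1$ and $\gamma=1/3$ in the three ranges of Eq.~\eqref{eq:Gamma} gives the bound $2\,\Gamma(n,k)$.

It remains to give the circuit. The gate $\exp(-i\pi\,Y\otimes X/4)$ is a real Clifford gate. By conjugation it maps
\[
XX\mapsto-ZI,\qquad ZZ\mapsto ZZ,\qquad ZX\mapsto XI,\qquad XZ\mapsto XZ .
\]
The second qubit is left with $I$ or $Z$, and can be measured in the $Z$ basis. The first is left with $X$ if the pair contained an odd number of letters $X$, and with $Z$ otherwise. For nonempty $T$, applying the gate along a binary tree reduces $T$ to one qubit with $|T|-1$ gates in $\lceil\log_2|T|\rceil$ layers. That qubit is measured in the $Z$ basis if $b=0$, and in the $X$ basis if $b=1$.
\end{proof}

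The next three lemmas provide the estimates for parts (i), (ii) and (iii) of Proposition~\ref{prop:lower}, in that order.

\begin{lemma}\label{lem:anti}
For every $n$-qubit state and every integer $0\le k\le2n/3$, we have $L_k(\rho)\le2400\cdot2^n/\sqrt n$.
\end{lemma}

The individual terms of Eq.~\eqref{eq:gen} can have coefficients that are exponentially larger than $2^n$ and oscillate in sign. We therefore bound $L_k$ by a nonnegative, smoothly weighted sum of nearby sector lengths, in which the oscillations cancel.

\begin{proof}
Define
\[
g_s(\zeta)=e^{-k\zeta}\Big(\frac{1+e^\zeta}2\Big)^{n-s}\Big(\frac{3e^\zeta-1}2\Big)^s .
\]
Equation~\eqref{eq:gen} then reads $2^{-n}\sum_jL_je^{(j-k)\zeta}=\sum_s(-1)^s\pi_sg_s(\zeta)$. Put $\eta=1/100$. Let $\theta$ have the triangular density $(1-|\theta|/\eta)/\eta$ on $[-\eta,\eta]$, and let $\xi$ be an independent centered Gaussian of variance $1/(4n)$. The function
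\[
\E\,e^{im(\theta+\xi)}=\Big(\frac{\sin(m\eta/2)}{m\eta/2}\Big)^2e^{-m^2/(8n)}
\]
is nonnegative, and equals $1$ at $m=0$. Since all $L_j\ge0$,
\begin{equation}\label{eq:smooth}
2^{-n}L_k\le2^{-n}\sum_jL_j\,\E\,e^{i(j-k)(\theta+\xi)}\le\max_s\big|\E\,g_s(i\theta+i\xi)\big| .
\end{equation}

Suppose first that $s\le2n/9$. For $|t|\le\pi$ put $v=\sin^2(t/2)$, so that $v\ge t^2/\pi^2$. Then
\[
|g_s(it)|^2=(1-v)^{n-s}(1+3v)^s\le e^{-(n-4s)v}\le e^{-nt^2/(9\pi^2)} .
\]
The function $g_s(it)$ is $2\pi$-periodic, and the density of $\theta+\xi$ modulo $2\pi$ is at most $1/\eta$. Therefore
\[
\big|\E\,g_s(i\theta+i\xi)\big|\le100\int_{-\infty}^\infty e^{-nt^2/(18\pi^2)}\,dt=100\sqrt{18\pi^3/n}<2400/\sqrt n .
\]

Now suppose that $s>2n/9$. We shift the Gaussian average off the imaginary axis, using
\begin{equation}\label{eq:shift}
\E\,g_s(i\theta+i\xi)=e^{2n\eta^2}\,\E\big[g_s(-\eta+i\theta+i\xi)\,e^{-4in\eta\xi}\big].
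\end{equation}
To verify this, note that $g_s$ is a finite linear combination of functions $e^{m\zeta}$. For each of them the identity follows from $2n\eta^2-m\eta-(m-4n\eta)^2/(8n)=-m^2/(8n)$.

Put $x=e^{-\eta}>0.99$. For real $t$ we have $|1+xe^{it}|\le1+x$ and
\[
|3xe^{it}-1|^2=(3x-1)^2+6x(1-\cos t)\le(3x-1)^2(1+t^2),
\]
because $3x\le(3x-1)^2$. Hence $|g_s(-\eta+it)|\le g_s(-\eta)\,e^{nt^2/2}$. Next, $(1+x)/2=e^{-\eta/2}\cosh(\eta/2)\le e^{-\eta/2+\eta^2/8}$, and $(3x-1)/2\le x^{3/2}$ by convexity. Since $k\le2n/3$ and $s>2n/9$,
\[
g_s(-\eta)\le\exp\Big(\eta\Big(k-\frac n2-s\Big)+\frac{n\eta^2}8\Big)\le\exp\Big(-\frac{n\eta}{18}+\frac{n\eta^2}8\Big).
\]
Finally, $(\theta+\xi)^2/2\le\eta^2+\xi^2$ and $\E\,e^{n\xi^2}=\sqrt2$. Inserting these bounds in Eq.~\eqref{eq:shift} gives
\[
\big|\E\,g_s(i\theta+i\xi)\big|\le\sqrt2\exp\Big(-\frac{n\eta}{18}+\frac{25}8n\eta^2\Big)\le\sqrt2\,e^{-n/5000}\le\frac{100}{\sqrt n},
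\]
where the last step uses $e^{-y}\le y^{-1/2}$. Both cases meet the claimed bound, so Eq.~\eqref{eq:smooth} completes the proof.
\end{proof}

\begin{lemma}\label{lem:odd}
If $k$ is odd and $n\ge19k$, then $L_k(\rho)\le\binom nk$ for every $n$-qubit state.
\end{lemma}

\begin{proof}
Fix $s$ and write $G(z)=(1+z)^{n-s}(1-3z)^s=\sum_l\binom nle_lz^l$. By Eq.~\eqref{eq:gen}, it suffices to show that $e_k\le1$. Put $m=n-4s\le n$. Comparing coefficients in $(1-2z-3z^2)G'=(m-3nz)G$ gives the Krawtchouk recurrence
\[
e_0=1,\qquad e_1=\frac mn,\qquad (n-l)\,e_{l+1}=(m+2l)\,e_l-3l\,e_{l-1}.
\]
Where the ratios $r_l=e_l/e_{l-1}$ are defined and nonzero, it reads $(n-l)\,r_{l+1}=m+2l-3l/r_l$. We consider three ranges of $m$, with $1\le l<k$ throughout.

If $-(n-2k)\le m\le n-6k$, then $|m+2l|+3l\le n-l$. By induction, $|e_k|\le1$.

If $m>n-6k$, then $r_1\in[1/2,1]$. Whenever $r_l\in[1/2,1]$, we have
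\[
\frac{n-l}2\le m-4l\le(n-l)\,r_{l+1}\le m-l\le n-l,
\]
where the first inequality holds because $n\ge12k+7l$. Thus $r_1,\dots,r_k\in[1/2,1]$, and $e_k\le1$.

If $m<-(n-2k)$, then $r_1\le-1/2$. Whenever $r_l\le-1/2$, we have
\[
(n-l)\,r_{l+1}\le m+8l\le-\frac{n-l}2,
\]
because $n\ge4k+15l$. Thus $r_1,\dots,r_k$ are all negative. Since $k$ is odd, $e_k<0$.
\end{proof}

\begin{lemma}\label{lem:cubic}
Let $\F$ be a set of strings in $\{I,X,Z\}^{\otimes n}$, all of weight at least $0.65\,n$. Then
\[
\beta(\F)\le2^n\big(\tfrac12+0.94^n\big).
\]
\end{lemma}

\begin{proof}
Let $a$ be a real unit vector supported on $\F$, and put $H=2^{-n/2}\sum_Pa_PP$, so that $\Tr[H^2]=1$. By Eq.~\eqref{eq:beta} we must show that $\|H\|_\infty^2\le\frac12+0.94^n$. We have
\[
\Tr[H^3]=2^{-n/2}\sum_{P,Q,R}a_Pa_Qa_R\prod_{j=1}^n\tfrac12\Tr[P_jQ_jR_j].
\]
For letters in $\{I,X,Z\}$, the factor $\frac12\Tr[pqr]$ equals $1$ if $(p,q,r)$ is $(I,I,I)$ or a permutation of $(I,X,X)$ or $(I,Z,Z)$. Otherwise it is zero. Let $\tau_\epsilon$ be the trilinear form on $\mathbb R^3$ with these entries, except that the $(I,I,I)$ entry is $\epsilon$. In a nonzero term of the sum, the number of qubits carrying $(I,I,I)$ is $n-(|P|+|Q|+|R|)/2\le n/40$. Therefore
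\begin{equation}\label{eq:cubic}
|\Tr[H^3]|\le2^{-n/2}\,10^{n/40}\,\tau_{1/10}^{\otimes n}(|a|,|a|,|a|),
\end{equation}
where $|a|$ is the entrywise absolute value.

For a trilinear form $\tau$, let $\|\tau\|$ be the maximum of $|\tau(x,y,z)|$ over real unit vectors. If $\tau$ has nonnegative entries, then $\|\tau\otimes\tau'\|\le\|\tau\|\|\tau'\|$. Indeed, splitting unit vectors $x,y,z$ into blocks according to their first index gives
\[
|(\tau\otimes\tau')(x,y,z)|\le\|\tau'\|\sum_{p,q,r}\tau_{pqr}\|x_p\|_2\|y_q\|_2\|z_r\|_2\le\|\tau\|\|\tau'\|.
\]
To bound $\|\tau_0\|$, take three unit vectors whose $I$ components have absolute values $\cos\alpha_i$, with $\alpha_i\in[0,\pi/2]$. The form is then at most
\[
\cos\alpha_1\sin\alpha_2\sin\alpha_3+\sin\alpha_1\sin(\alpha_2+\alpha_3)
\]
in absolute value. Put $v=\sin^2\frac{\alpha_2+\alpha_3}2$, which satisfies $v\ge\sin\alpha_2\sin\alpha_3$. By Cauchy--Schwarz, the square of the last display is at most $v^2+4v(1-v)\le4/3$. Hence $\|\tau_{1/10}\|\le\frac1{10}+\frac2{\sqrt3}$, and Eq.~\eqref{eq:cubic} yields
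\[
|\Tr[H^3]|\le\Big[\frac{10^{1/40}}{\sqrt2}\Big(\frac1{10}+\frac2{\sqrt3}\Big)\Big]^n\le0.94^n .
\]

Now let $\lambda=\|H\|_\infty^2$. One eigenvalue of $H$ has modulus $\sqrt\lambda$, and the squares of the others sum to $1-\lambda$. It follows that $\lambda^{3/2}-(1-\lambda)^{3/2}\le|\Tr[H^3]|$. The left-hand side vanishes at $\lambda=1/2$ and has derivative at least $3/2$ on $[0,1]$. Thus $\lambda\le\frac12+0.94^n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
In each part we choose a family $\F\subseteq\A_{n,k}$ and apply Lemma~\ref{lem:reduction}(a). Let $\F_{n,j}$ be the set of weight-$j$ strings in $\{I,X,Z\}^{\otimes n}$. It has $2^j\binom nj$ elements, and $\beta(\F_{n,j})\le\max_\rho L_j(\rho)$. Padding strings with identities does not change $\beta$.

(i) If $n>2k$ we use only the first $2k$ qubits, which leaves $\Gamma$ unchanged. We may therefore assume $n\le2k$. For $n=1$ the family $\{Z\}$ suffices. For $n\ge2$, put $j=\min\{k,\lfloor2n/3\rfloor\}\ge1$. Lemma~\ref{lem:anti}, the bound $L_j\le2^n$ and Eq.~\eqref{eq:binom} give
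\begin{equation}\label{eq:ratio}
\frac{|\F_{n,j}|}{\beta(\F_{n,j})}\ge\frac{2^j\binom nj}{\max_\rho L_j(\rho)}\ge\frac{2^{\,j-n+nh(j/n)}}{\min\{\sqrt{2n},\,2400\sqrt2\}}\ge\frac{2^{\,j-n+nh(j/n)}}{\min\{2\sqrt k,\,3400\}} .
\end{equation}
If $k\le2n/3$, the last numerator is $\Gamma(n,k)$. Otherwise it equals $(3/2)^ne^{-nD}$, where $D$ is the relative entropy, in nats, of a Bernoulli$(j/n)$ variable with respect to a Bernoulli$(2/3)$ variable. Bounding $D$ by the $\chi^2$ divergence, and using $|j-2n/3|\le2/3$, gives
\[
nD\le\frac{9n}2\Big(\frac jn-\frac23\Big)^2\le\frac2n\le1 .
\]
The numerator is thus at least $\Gamma(n,k)/e$ in both cases. The claim follows from $2e<6$ and $3400\,e<10^4$.

(ii) Proposition~\ref{prop:local} gives $V(n,k)\le2^k$. For odd $k$, Lemma~\ref{lem:odd} shows that $\F=\F_{19k,k}$ has $|\F|/\beta(\F)\ge2^k$. For even $k$ we add one step of the tree construction of Ref.~\cite{king}. Let $\F=\F_{19(k-1),k-1}$. On one root qubit and two disjoint registers of $19(k-1)$ qubits each, define
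\[
\F'=\{X\otimes P\otimes I:P\in\F\}\cup\{Z\otimes I\otimes P:P\in\F\}.
\]
These strings have weight $k$ and use fewer than $38k$ qubits. A real linear combination of them has the form $H=X\otimes H_1\otimes I+Z\otimes I\otimes H_2$. The two terms anticommute, so $\|H\|_\infty^2\le\|H_1\|_\infty^2+\|H_2\|_\infty^2$. Equation~\eqref{eq:beta} then gives $\beta(\F')\le\beta(\F)$. Since $|\F'|=2|\F|$, we obtain $|\F'|/\beta(\F')\ge2^k$.

(iii) Let $\F$ contain the strings in $\{I,X,Z\}^{\otimes n}$ with weight between $0.65\,n$ and $k$. The weight of a uniformly random string is binomial, with mean $2n/3$ and variance $2n/9$. Chebyshev's inequality gives $|\F|=(1-o(1))3^n$. By Lemma~\ref{lem:cubic}, $|\F|/\beta(\F)\ge(2-o(1))(3/2)^n$. The matching upper bound is Proposition~\ref{prop:ghz}.

(iv) Take $\F=\{X,Z\}^{\otimes k}$. For a product state,
\[
\sum_{P\in\F}\Tr[\rho P]^2=\prod_{j=1}^k\big(\Tr[\rho_jX]^2+\Tr[\rho_jZ]^2\big)\le1 .
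\]
This gives the lower bound $2^k$, and Proposition~\ref{prop:local} attains it.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:samples}]
The upper bounds follow from Proposition~\ref{prop:ghz} and Eq.~\eqref{eq:mom}. For the lower bound, apply Lemma~\ref{lem:reduction}(b) to the family used in the proof of Proposition~\ref{prop:lower}(i).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:boxes}]
We use randomly shifted blocks, as in Ref.~\cite{wu}. The grid tiling of the lattice by copies of the box has $k$ distinct translates. Choose one uniformly, and run GHZ-assisted real shadows with $\gamma=1/3$ on each tile. A given box is a tile with probability $1/k$. In that event, return $k$ times the estimator of Eq.~\eqref{eq:est} for that tile, and otherwise return zero. This is unbiased, and by Proposition~\ref{prop:ghz} its second moment is at most $2k(3/2)^k\|A\|_\infty^2$. For the lower bound, place the family used for Proposition~\ref{prop:lower}(iii) inside one box.
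\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pauli}]
Apply independent uniformly random single-qubit Clifford gates before the protocol of Proposition~\ref{prop:ghz}, with the best $\gamma$. A string of weight $j\le k$ becomes locally real with probability $(2/3)^j$. In that event, return $(3/2)^j$ times the estimator of its image, and otherwise return zero. This is unbiased, with second moment at most $2(3/2)^k\Gamma(n,k)$.

For $k\le2n/3$, repeat the proof of Proposition~\ref{prop:lower}(i) with the family of all strings of weight $k$. This family is larger by a factor $(3/2)^k$. Its value of $\beta$ is $\max_\rho L_k(\rho)$, which is the quantity bounded in Eq.~\eqref{eq:ratio}.

For the exact statement, random Pauli measurements give $V_{\rm P}(n,k)\le3^k$~\cite{hkp}. For odd $k$, Lemma~\ref{lem:odd} gives the matching lower bound. For even $k$, repeat the tree step above with the root letters $X,Y,Z$ and three registers, each carrying all strings of weight $k-1$. This uses $57(k-1)+1$ qubits.
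\end{proof}

\section{On the variance of local unitary shadows}

\begin{proof}[Proof of Proposition~\ref{prop:unitary}]
Local unitary shadows measure each qubit in a uniformly random Pauli basis $\sigma$, which accepts the letters $\{I,\sigma\}$. The standard estimator is again the outcome of measuring $A_\ell$. Equation~\eqref{eq:second} holds with
\[
w(I,I)=w(I,\sigma)=1,\qquad w(\sigma,\sigma')=3\,\delta_{\sigma\sigma'}\qquad(\sigma,\sigma'\in\{X,Y,Z\}).
\]
For general $A$, take $\mu=(1,\frac34,\frac34,\frac34)$ in Lemma~\ref{lem:compare}. The matrix $w'$ has diagonal entries $13/4$ and off-diagonal entries $1/4$. Hence $w'-w=vv^{\mathsf T}$ with $v=\frac12(3,-1,-1,-1)$, and the second moment is at most $(13/4)^k$. For locally real $A$, take $\mathcal S=\{I,X,Z\}$ and $\mu=\frac14(5,3,1,3)$. Then $w'-w={\rm diag}(2,0,0)$, and the bound is $3^k$.

For the lower bound, consider the two-qubit operator
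\[
B=\frac1{10}\big(II+9\,ZZ+3i\,XX+3i\,YY\big).
\]
It fixes $|00\rangle$ and $|11\rangle$, and acts on the span of $|01\rangle$ and $|10\rangle$ as $\frac15\left(\begin{smallmatrix}-4&3i\\3i&-4\end{smallmatrix}\right)$. It is therefore unitary and symmetric. Extend the estimator to $B$ by complex linearity. In the state $|00\rangle$, the only nonzero cross terms in the second moment are those between $II$ and $ZZ$, so
\[
\E|\hat b|^2=\frac{1+2\cdot9+9\,(81+9+9)}{100}=9.1 .
\]
For even $k$, write $B^{\otimes k/2}=A_1+iA_2$ with $A_1$ and $A_2$ Hermitian. Both have norm at most one. Both are real symmetric, because $B^{\otimes k/2}$ is symmetric. In the state $|0\rangle^{\otimes k}$ the snapshots of different pairs are independent, and so
\[
\E[\hat a_1^2]+\E[\hat a_2^2]=(9.1)^{k/2}.
\]
One of the two second moments is at least half of this. The corresponding squared mean is at most one, which proves the claim.
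\end{proof}

\end{document}
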